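# Trap Invariants for Arbitrary Networks of Inductively Defined Parameterized Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend safety verification by trap invariants from tree-like, inductively defined systems to networks in which any finite number of such systems, called modules, are wired together through typed connectors. These families can have unbounded tree-width: all cubic graphs form one of them. Components are finite-state and interactions have bounded size. An error property may constrain all modules and connectors, and require some module to satisfy a further condition. We decide whether the trap invariant excludes the error configurations of every finite network, which is sufficient for safety. The problem is EXPTIME-complete when the conditions on modules are given by tree automata. It becomes undecidable if only networks with exactly two modules are considered.

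## 1 Introduction

Many distributed algorithms are designed for no topology in particular. Their nodes run the same code, and correctness is claimed for every finite graph. Checking such claims is undecidable already for rings [20], so one looks for sufficient conditions that can be decided.

Bozga and Iosif [6] give such a condition for architectures described by inductive rules. Their main theorem states that all instances are safe if a certain WSκS formula is unsatisfiable. The formula says that some error configuration of some instance meets all initially marked traps. Related work adds other structural invariants [5, 7, 13], generalizes them to regular transition systems [12, 14], and develops counting abstractions for graph grammars [8, 17].

These decision procedures place the components on a word or a tree and describe the interactions by automata or grammars. The resulting families of communication graphs have bounded clique-width, which excludes the family of all cubic graphs (see [11]). Esparza, Raskin and Welzel [13] also go beyond WS1S, but they use a logic whose satisfiability problem is undecidable.

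In this paper we remove the restriction to tree-like architectures. An inductive rule may leave *links* open, and *connectors* join the links of different unfoldings in every possible way. Consider the following version of the dining philosophers of Chandy and Misra [10]. A philosopher has three fork slots. A slot is in state $h$ (holding), $o$ (outgoing) or $e$ (empty), with transitions $h\xrightarrow{use}o\xrightarrow{give}e\xrightarrow{take}h$. Slots of type $\mathit{Full}$ start in $h$, and slots of type $\mathit{Empty}$ start in $e$. The rules are

$$
\begin{aligned}
\mathit{Phil}()&\leftarrow \nu x_1x_2x_3.\ \langle use(x_1)\cdot use(x_2)\cdot use(x_3)\rangle\,(\mathit{Slot}(x_1),\mathit{Slot}(x_2),\mathit{Slot}(x_3)),\\
\mathit{Slot}(x)&\leftarrow(\mathit{Full}(x),\mathsf{src}(x)),\qquad \mathit{Slot}(x)\leftarrow(\mathit{Empty}(x),\mathsf{tgt}(x)).
\end{aligned}
$$

The links are joined by the connector

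$$\langle give(x)\cdot take(y)+give(y)\cdot take(x)\rangle\,(\mathsf{src}(x),\mathsf{tgt}(y)),$$

whose occurrences we require to form no directed cycle. The instances are all acyclically oriented cubic multigraphs. Traps prove that none of them deadlocks (Example 1), but the proof follows a cycle of unbounded length and relies on the graph being finite.

Our main result (Theorem 1) decides, for every such specification, whether traps prove the safety of all its finite networks. It applies to finite-state components, bounded interactions, and error properties of the form "all modules and connectors satisfy one condition, and some module satisfies another". Deadlock is such a property. Without links, we recover the test of [6]. The algorithm takes exponential time when properties are given by tree automata, and the problem is EXPTIME-hard even without links (Theorem 2). The freedom to replicate modules matters: with exactly two modules the problem is undecidable (Theorem 3).

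The proof expresses membership in the trap invariant by rational time stamps. A network then becomes a nonnegative solution of an infinite linear system that is invariant under the automorphisms of $(\mathbb Q,<)$. We solve this system by a recursive elimination procedure and prove the procedure complete using Ramsey's theorem.

Several ingredients have precedents.

- Wiring by typed links resembles fusion grammars [18], and passing to a cover of a network goes back to Angluin [1].
- Finite satisfiability is decidable for two-way and guarded fixpoint logics [2, 21]. These logics cannot require that a link has exactly one partner.
- Linear equations handle such counting requirements in logics without fixpoints [19]. Our problem needs both counting and fixpoints.
- Symmetric linear systems have been studied for single ordered data values [16] and for tuples of unordered values [15]. We need tuples of ordered values.
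- Lemma 5 is a variant of the domination lemma of [3], and Lemma 6 uses the alternating sums of [4]. We prove both in the form we need.

## 2 Behaviors and Architectures

A *component type* is a finite automaton with an initial state, whose transitions are labeled by *ports*. Different types may share ports. Their sets of states are regarded as disjoint, even when we reuse names.

Fix a finite set of components, each with a type. A *place* is a pair $(c,q)$, where $q$ is a state of the type of component $c$. A *configuration* is a set containing exactly one place of each component. The *initial configuration* $\iota$ consists of the initial states.

An *interaction* is a finite set of terms $P(c)$, where $P$ is a port and $c$ is a component. We write it as a product. An *architecture* is a finite set of interactions, written as a sum.

An interaction that uses two different ports of one component has no transitions. Otherwise, every choice of a transition $q\xrightarrow{P}q'$ of $c$, for each of its terms $P(c)$, gives a *transition* $t$. The preset ${}^\bullet t$ consists of the places $(c,q)$, and the postset $t^\bullet$ consists of the places $(c,q')$. If ${}^\bullet t\subseteq\sigma$, then $t$ leads from $\sigma$ to $(\sigma\setminus{}^\bullet t)\cup t^\bullet$.

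**Definition 1.** A set $\theta$ of places is a *trap* if ${}^\bullet t\cap\theta\neq\emptyset$ implies $t^\bullet\cap\theta\neq\emptyset$, for every transition $t$. It is *marked* if it meets $\iota$. The *trap invariant* $\Theta$ is the set of configurations that meet every marked trap.

The set $\Theta$ contains $\iota$ and is closed under transitions. Hence it contains every reachable configuration.

## 3 A Term Algebra of Networks

A *rule* has the form

$$\mathsf A(x_1,\dots,x_a)\leftarrow\nu y_1\dots y_b.\ \langle\Gamma\rangle(\alpha_1,\dots,\alpha_h).$$

The *parameters* $x_i$ and the *bound variables* $y_j$ are distinct, and $\Gamma$ is an architecture over them. Each $\alpha_i$ is an *instance atom* $\mathcal B(z)$, a *predicate atom* $\mathsf A'(\bar z)$, or a *link atom* $\mathsf a(\bar z)$. Here $\mathcal B$ is a component type and $\mathsf a$ is a link symbol of fixed arity. Link atoms are our addition to the rules of [6].

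A *connector* is an expression $\langle\Gamma\rangle(\mathsf a_1(\bar x_1),\dots,\mathsf a_h(\bar x_h))$, in which all variables of the tuples $\bar x_i$ are distinct and $\Gamma$ is an architecture over them. The $h\ge1$ atoms are its *ends*. A connector may be declared *directed*.

A *specification* consists of finitely many component types, rules and connectors, and a set of nullary *start predicates*.

A *module* is a finite tree labeled by rules. Its root carries a rule for a start predicate. Each node has one child for each predicate atom of its rule, labeled by a rule for that predicate. A bound variable denotes a fresh component, *created* at its node. A parameter denotes the same component as the corresponding argument in the parent. As in [6], we make the following assumption, which gives each component a type.

**Assumption 1.** In every module, each component is the argument of exactly one occurrence of an instance atom.

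**Definition 2.** A *network* consists of finitely many disjoint modules, at least one, and finitely many occurrences of connectors, such that:

1. the ends of the connector occurrences are attached bijectively to the link atoms of the modules, respecting link symbols;
2. the ends of any one occurrence lie in pairwise different modules;
3. the modules can be linearly ordered so that the ends of every directed occurrence appear in increasing order.

The variables of an end denote the arguments of its link atom. The *vertices* of a network $\mathcal N$ are the nodes of its modules and its connector occurrences. The architecture of $\mathcal N$ is the union of the architectures of its vertices, and $\Theta(\mathcal N)$ is its trap invariant.

A recursive module may have unboundedly many links. Thus a specification can also describe all graphs without a degree bound, or arbitrary networks of rings and trees.

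## 4 The Parametric Safety Problem

The *annotation* of a vertex in a configuration records its rule or connector, which of its variables denote the same component, and the state of each variable. Sets of annotations are given by Boolean formulas over these data.

**Definition 3.** An *error property* consists of a nondeterministic bottom-up tree automaton $\mathcal A$ over annotations, sets $F'\subseteq F$ of its states, and a set $\Psi$ of connector annotations. A configuration of a network is an *error* if every module has a run ending in $F$, some module has a run ending in $F'$, and every connector occurrence has its annotation in $\Psi$.

For deadlock, one automaton state suffices: every annotation must enable no transition of its vertex. More generally, WSκS formulas translate effectively into tree automata [22]. We can therefore express "every module satisfies $\varphi$ and some module satisfies $\psi$", for any WSκS formulas $\varphi,\psi$ on annotated modules.

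The *trap test succeeds* if, for every network $\mathcal N$, the set $\Theta(\mathcal N)$ contains no error. In that case no network can reach an error. For a specification without links and with $F'=F$, success is the condition expressed by the unsatisfiable formula of [6, Theorem 1].

**Example 1.** The test succeeds for deadlocks of the philosophers from the introduction. Suppose that $\sigma\in\Theta(\mathcal N)$ is a deadlock.

For connected slots $x,y$, the sets $\{(x,e),(y,e)\}$ and $\{x,y\}\times\{h,o\}$ are marked traps. Hence exactly one of the two slots is empty in $\sigma$. The other is in state $h$, since no transfer is enabled. Every philosopher has an empty slot, since none can use her forks.

As $\mathcal N$ is finite, there is a cycle of philosophers $p_1,\dots,p_m$ in which an empty slot $x_i$ of $p_i$ is connected to a holding slot $y_i$ of $p_{i+1}$ (indices modulo $m$). The set $\{(x_i,h),(y_i,o)\mid 1\le i\le m\}$ is a trap. It is marked because the initial orientation is acyclic. It misses $\sigma$, a contradiction. ∎

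### 4.1 Trap Invariants as Rankings

We first restate the usual computation of a largest trap.

**Lemma 1.** A configuration $\sigma$ belongs to $\Theta(\mathcal N)$ if and only if there is a partial map $r$ from places to $\mathbb Q$, called a *ranking*, such that:

1. every place of $\iota$ is ranked;
2. every ranked place $p\notin\sigma$ belongs to the preset of a transition whose postset consists of places ranked strictly below $p$.

*Proof.* Let $r$ be a ranking and let $\theta$ be a trap that misses $\sigma$. If $\theta$ contained a ranked place, one of least rank would contradict (2). By (1), $\theta$ is not marked.

Conversely, start from $\sigma$ and repeatedly add the preset of a transition whose postset is already present. Rank each place by the step at which it first appears. Then (2) holds. The places never added form a trap that misses $\sigma$. If $\sigma\in\Theta(\mathcal N)$, this trap is not marked, which gives (1). ∎

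### 4.2 Networks Defined by Tiles

Let $G$ be the group of increasing bijections of $\mathbb Q$. For a finite set $T\subset\mathbb Q$ and a set $P$ of positions, $T[P]$ denotes the elements of $T$ at these positions in increasing order.

**Definition 4.** A *tile system* of arity $d$ has finitely many *label kinds* and *tile kinds*, each with an arity at most $d$. A *label*, or a *tile*, is a pair of a kind and a set of rational *stamps* whose size is the arity of the kind. Each tile kind $j$ has a finite list of triples $(\varepsilon,\ell,P)$, consisting of a sign, a label kind and a set of positions. The list defines the vector

$$\partial(j,T)=\sum_{(\varepsilon,\ell,P)}\varepsilon\cdot(\ell,T[P])$$

in the real vector space $V$ that has the labels as a basis.

A finite multiset of tiles is *balanced* if its vectors sum to zero. A tile is *useful* if it belongs to a balanced multiset.

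We write $\mathrm{st}(u)$ for the set of stamps of $u$. The group $G$ acts on tiles and labels, and $\partial$ commutes with this action. In particular, usefulness depends only on the kind of a tile.

We now associate a tile system with a specification and an error property. A tile describes one vertex and consists of the following data.

- **A rule or a connector.** A rule for a start predicate may be flagged as a *root*.
- **An annotation.** A bound variable is equal to no other variable, and variables in different ends of a connector are unequal. Equal variables have the same state. The argument of an instance atom $\mathcal B(z)$ has a state of $\mathcal B$. The annotation determines the *local places* and *local transitions* of the tile.
- **A partial map from local places to $\mathbb Q$**, giving their ranks.
- **For a rule:** a module stamp, a depth stamp, and a larger depth stamp for each predicate atom. Each predicate or link atom has a set of *claimed* places of its arguments. The tile also has a transition of $\mathcal A$ that reads the annotation, with target in $F$ if the tile is a root.
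- **For a connector:** a module stamp for each end, increasing if the connector is directed. The annotation must belong to $\Psi$.

A ranked local place $p$ is *justified* if it is claimed, or if it belongs to the preset of a local transition whose postset is ranked strictly below $p$. For each bound variable, we require that its initial place is ranked, and that each of its ranked places, other than its current state, is justified.

A label describes an interface. It records a predicate or link symbol, the equalities between the arguments, their states, the ranks of their places, a set of their places, and a module stamp. For a predicate, it also records a depth stamp and a state of $\mathcal A$.

A tile has two sorts of labels.

- Each predicate or link atom of a rule gives a *lower label*. Its set of places is the set claimed for that atom. For a predicate atom, it carries the depth stamp of that atom and the corresponding source state of the automaton transition.
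- The head of a non-root rule, and each end of a connector, gives an *upper label*. Its set of places consists of the justified places of its arguments. For a rule, it carries the tile's depth stamp and the target of the automaton transition.

Let $\partial u$ be the sum of the lower labels of $u$ minus the sum of its upper labels. The kind of a tile or label consists of its discrete data and the relative order, including equalities, of its rational entries. This defines a tile system. For an input of size $n$, it has arity $O(n^2)$ and can be constructed in time $2^{n^{O(1)}}$.

**Lemma 2.** The trap test fails if and only if some root tile with automaton target in $F'$ is useful.

*Proof.* Let $\sigma\in\Theta(\mathcal N)$ be an error. Choose a ranking, runs of $\mathcal A$ witnessing the error, and module stamps following the order in Definition 2. Use the depths of nodes as depth stamps. Working upwards, let each atom claim the places justified in the child or connector end attached to it.

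Every vertex containing a component is reached from the node creating it by a downward path along which the component is passed as an argument. Hence the justification supplied by Lemma 1 propagates to that node, and every vertex gives a tile. Each attachment contributes the same label with opposite signs, so the tiles form a balanced multiset.

Conversely, take a balanced multiset containing such a root tile. Match its lower labels bijectively with equal upper labels. Every non-root rule tile then has one parent, whose depth stamp is smaller. The rule tiles therefore form a forest of modules. The module stamp is constant on each module, and the connector tiles satisfy conditions (1) and (3) of Definition 2.

To obtain (2), let $h\ge1$ bound the number of ends of a connector, and take $h$ copies of the whole structure. Attach end $j$ of copy $i$ of a connector to copy $i+j \pmod h$ of its original link atom. Matched labels remain equal, and the ends of each connector now lie in different modules. We have a network $\mathcal N$.

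By induction from the roots, the equalities in the annotations are the actual equalities between variables. States and ranks agree along attachments, so they define a configuration $\sigma$ and a partial map $r$. The types are correct by Assumption 1. Thus the local transitions are actual transitions of $\mathcal N$, and the automaton transitions and connector annotations show that $\sigma$ is an error.

All initial places are ranked. A ranked place outside $\sigma$ is justified at the node creating its component. Following claims downwards leads to a vertex where a local transition justifies it. Hence $r$ is a ranking, and $\sigma\in\Theta(\mathcal N)$ by Lemma 1. ∎

### 4.3 Eliminating Tiles

Fix any tile system of size $m$ and arity $d$. For a finite set $C\subset\mathbb Q$, let $G_C$ be the subgroup of $G$ fixing $C$ pointwise. An object is *$C$-invariant* if $G_C$ preserves it. If $|C|\le d$, there are at most $m8^d$ orbits of tiles and labels under $G_C$. An orbit is specified by a kind and by the positions of its stamps relative to $C$.

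For $|C|\le d$ and a $C$-invariant set $X$ of tiles, we define $\mathrm{Keep}(C,X)\subseteq X$ recursively. Start with $Y=X$, apply the following steps in turn until none changes $Y$, and return $Y$.

**(L) Linear step.** Remove every $u\in Y$ for which there is a $C$-invariant linear form $f$ on $V$ such that $f(\partial u)>0$ and $f(\partial v)\ge0$ for all $v\in Y$.

**(S) Sweep.** This step is performed only if $|C|<d$, once for each order $\lhd\in\{<,>\}$. Start with

$$D=\{(v,b)\mid v\in Y,\ b\in\mathrm{st}(v)\setminus C\}.$$

For the current value of $D$, put

$$Y_b=Y\setminus\{v'\mid (v',b')\in D\text{ for some }b'\lhd b\}.$$

Simultaneously delete from $D$ all pairs $(v,b)$ with $v\in\mathrm{Keep}(C\cup\{b\},Y_b)$. Repeat until $D$ is stable. Then remove from $Y$ every tile that still occurs in $D$.

The definition commutes with the action of $G$. Hence $Y$ and $D$ remain $C$-invariant, and $Y_b$ is $(C\cup\{b\})$-invariant, as the recursion requires.

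**Lemma 3.** Every balanced multiset of tiles from $X$ uses only tiles from $\mathrm{Keep}(C,X)$. The set $\mathrm{Keep}(C,X)$ can be computed in time $(m8^d)^{O(d+1)}$.

*Proof.* We use downward induction on $|C|$. Let $M$ be a balanced multiset of tiles from the current set $Y$.

In (L), the values $f(\partial v)$ for $v\in M$ are nonnegative and sum to zero. Hence no tile of $M$ is removed.

In (S), suppose that the stable set $D$ contains a pair $(v,b)$ with $v\in M$. There are finitely many such pairs, so choose one with $b$ least for $\lhd$. Then all tiles of $M$ belong to $Y_b$. By induction, $v\in\mathrm{Keep}(C\cup\{b\},Y_b)$, contradicting the stability of $D$.

For the time bound, represent invariant sets by their orbits. Step (L) solves one rational linear program for each tile orbit, with one unknown for each label orbit. A round of (S) needs one recursive call for each interval of $\mathbb Q\setminus C$. Every round that changes $Y$ or $D$ deletes an orbit. Thus each call performs polynomially many operations and recursive calls in $m8^d$, and the recursion has depth at most $d$. ∎

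### 4.4 Completeness of the Elimination

Let $Z$ be the set of tiles that are not useful. We show that the procedure removes all of $Z$. The first lemma assigns relative magnitudes to these tiles.

**Lemma 4.** There is a $G$-invariant function $\rho(v,u)\in[0,\infty]$, defined for all tiles $v$ and all $u\in Z$, with the following properties.

1. $\rho(u,u)=1$, and $\rho(v,u)=0$ if $v\notin Z$.
2. For $u,v\in Z$, $\rho(v,u)=\infty$ if and only if $\rho(u,v)=0$.
3. For $u,v\in Z$, if $\rho(w,v)$ and $\rho(v,u)$ are finite, their product is $\rho(w,u)$.
4. If $\sum_i\lambda_i\partial v_i=0$ is a finite linear relation and all $\rho(v_i,u)$ are finite, then $\sum_i\lambda_i\rho(v_i,u)=0$.

*Proof.* Consider the finitely many tiles with stamps in $\{1,\dots,N\}$. If $u\in Z$ is one of them, then $-\partial u$ lies outside the cone generated by their vectors. Otherwise a rational solution, after clearing denominators, would make $u$ useful. By Farkas' lemma, some linear form is nonnegative on this cone and positive on $\partial u$. Summing over $u$ gives a form $y$ that is nonnegative on the vectors of all these tiles and positive on those from $Z$.

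Fix $n$. Identify $[0,\infty]$ with $[0,1]$ by $x\mapsto x/(1+x)$, and divide it into $n$ intervals of equal length. Color each set of at most $2d$ stamps by recording the interval containing $y(\partial v)/y(\partial u)$, for every pair $(v,u)$ with $u\in Z$ whose stamps together form that set. Pairs are indexed by their $G$-orbits, so the number of colors does not depend on $N$.

For large $N$, the finite Ramsey theorem gives a set $H_n$ of $n$ stamps on which this interval depends only on the orbit of $(v,u)$. Let $y_n$ be the corresponding form. There are finitely many orbits of pairs. Pass to a subsequence along which the interval of each orbit converges to a point, and let $\rho$ assign that point to the orbit.

For large $n$, the stamps of any given finite set of tiles can be moved into $H_n$ by some $g_n\in G$. On these tiles,

$$\frac{y_n(\partial g_nv)}{y_n(\partial g_nu)}\longrightarrow\rho(v,u).$$

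Properties (2)–(4) and $\rho(u,u)=1$ follow by taking limits. If $v$ is useful, move a balanced multiset containing $v$ into $H_n$ together with $u$. Nonnegativity forces $y_n(\partial g_nv)=0$, which proves the rest of (1). ∎

Write $v\preceq u$ if $v\notin Z$, or if $u,v\in Z$ and $\rho(v,u)<\infty$. By Lemma 4, this is a $G$-invariant total preorder on tiles. Its strict part is $\prec$. The next lemma shows that, on one orbit, a single stamp takes priority in this preorder.

**Lemma 5.** Let $O$ be a $G_C$-orbit of tiles that are not all equivalent for $\preceq$. Write $u_1<\dots<u_h$ for the stamps of $u\in O$ outside $C$. There are an index $i$ and an order $\lhd\in\{<,>\}$ such that $u_i\lhd u'_i$ implies $u'\prec u$, for all $u,u'\in O$.

*Proof.* Identify $O$ with an open convex subset of $\mathbb Q^h$. For small $\varepsilon>0$, the orbit of the pair $(u,u+\varepsilon\delta)$ depends only on the signs of the coordinates of $\delta$. Let $\Lambda$ be the set of $\delta$ for which $u\preceq u+\varepsilon\delta$. Membership in $\Lambda$ depends only on these signs, and $\Lambda$ is closed under addition by transitivity.

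The segment from $u$ to $u'$ can be divided into finitely many sufficiently small steps. Hence $u\preceq u'$ if $u'-u\in\Lambda$, and $u'\prec u$ otherwise. In particular, $\Lambda\neq\mathbb Q^h$.

Suppose that, for every $i$ and every sign $s$, the set $\Lambda$ contains a vector with $s\delta_i>0$. Rescaling its coordinates gives vectors of $\Lambda$ arbitrarily close to $s$ times the $i$-th unit vector. Such vectors generate $\mathbb Q^h$ as a cone, a contradiction. Thus, for some $i$ and $s$, every $\delta$ with $s\delta_i>0$ lies outside $\Lambda$. This gives the claim. ∎

The following lemma will turn $\rho$ into a form that step (L) can use.

**Lemma 6.** Every $C$-invariant linear form $\phi$ on a $C$-invariant subspace $W\subseteq V$ extends to a $C$-invariant linear form on $V$.

*Proof.* Take a finite set $S\subset\mathbb Q\setminus C$, a $G_C$-orbit $\omega$ of labels, and a set $P$ of $|S|$ positions. Define $\mu_S(x)(\omega,P)$ as the sum of the coefficients in $x\in V$ of the labels $(\ell,T)\in\omega$ with $T[P]=S$.

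We have $\mu_{gS}(gx)=\mu_S(x)$ for $g\in G_C$. If all $\mu_S(x)$ vanish, then $x=0$, because $S=T\setminus C$ isolates the coefficient of $(\ell,T)$. The vector $\mu_\emptyset(x)$ lists the sums of the coefficients on the orbits.

It suffices to prove that $\phi(x)=0$ whenever $x\in W$ and $\mu_\emptyset(x)=0$. Then $\phi$ factors through $\mu_\emptyset(W)$, and any linear extension to the space of all orbit sums gives the required form.

For $k=1,\dots,d$ in turn, we subtract elements of $\ker\phi$ from $x$ until $\mu_S(x)=0$ for all $|S|\le k$. At the end $x=0$, which proves the assertion. Let $H$ be the finite set of stamps in $x$ when stage $k$ begins. Throughout this stage, $\mu_S(x)$ will vanish for $|S|<k$, and for all $k$-element sets not contained in $H$.

Let $S=\{a_1<\dots<a_k\}$ be lexicographically greatest with $\mu_S(x)\neq0$, and fix a nonzero entry $(\omega,P)$. For a given $i$, sum this entry over all sets that agree with $S$ except possibly in their $i$-th element. The result is an entry of $\mu_{S\setminus\{a_i\}}(x)$, hence zero. So another of these sets has a nonzero entry. Let $a'_i\in H$ be its $i$-th element.

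Maximality of $S$ gives $a'_i<a_i$, and $a_{i-1}<a'_i$ if $i>1$. Moreover, $a'_i$ and $a_i$ lie in the same interval of $\mathbb Q\setminus C$, since $\omega$ and $P$ determine that interval.

Choose $g\in G_{C\cup S}$ that moves all stamps of $x$ out of the intervals $[a'_i,a_i)$. Choose disjoint open intervals $J_i\supset[a'_i,a_i]$ that avoid $C$ and contain no stamp of $gx$ other than $a_i$. Let $\pi_i\in G_C$ send $a_i$ to $a'_i$ and be the identity outside $J_i$. The $\pi_i$ commute. Put

$$x'=(1-\pi_1)\cdots(1-\pi_k)\,gx.$$

Then $x'\in W$, and $\phi(x')=0$ by invariance.

If a set $S'$ contains neither $a_i$ nor $a'_i$, the factor $1-\pi_i$ cancels all contributions to $\mu_{S'}(x')$. Thus $\mu_{S'}(x')=0$ for $|S'|<k$. For $|S'|=k$, it can be nonzero only if $S'$ contains one of $a_i,a'_i$ for each $i$. Such sets are contained in $H$ and are lexicographically at most $S$.

Finally, $\mu_S(x')=\mu_S(gx)=\mu_S(x)$, because every other term in the expansion of $x'$ lacks some stamp $a_i$. Replacing $x$ by $x-x'$ therefore eliminates $S$ and changes only smaller $k$-element subsets of $H$. As $H$ is finite, the stage terminates. ∎

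Call a set $U$ of tiles *upward closed in $X$* if $u\in U$, $v\in X$ and $u\preceq v$ imply $v\in U$.

**Lemma 7.** Let $|C|\le d$, and let $X$ and $U\subseteq Z$ be $C$-invariant sets of tiles. Suppose that $U$ is upward closed in $X$ and that $C\subseteq\mathrm{st}(u)$ for every $u\in U$. Then $U\cap\mathrm{Keep}(C,X)=\emptyset$.

*Proof.* We use downward induction on $|C|$. Put $K=\mathrm{Keep}(C,X)$, and suppose that $U'=U\cap K$ is nonempty. We show that one of the steps removes a tile from $K$, contradicting its stability.

*Case 1: $U'$ has a greatest element $u$ for $\preceq$.* By upward closure, $v\preceq u$ for every $v\in K$, so $\rho(v,u)$ is finite on $K$. By Lemma 4(4), the equation

$$\phi(\partial v)=\rho(v,u)$$

defines a linear form on the span of $\{\partial v\mid v\in K\}$.

This form is $C$-invariant. Indeed, for $g\in G_C$, the tile $gu$ is also greatest in $U'$, so $\chi=\rho(gu,u)$ is finite and positive. Lemma 4(3) gives

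$$\rho(gv,u)=\rho(gv,gu)\,\rho(gu,u)=\chi\,\rho(v,u)\qquad(v\in K).$$

Hence $\rho(g^nu,u)=\chi^n$ for all $n$. Since $\rho$ takes finitely many values, $\chi=1$.

Extend $\phi$ by Lemma 6. The extension is nonnegative on the vectors of $K$ and equals $1$ on $\partial u$. Step (L) therefore removes $u$.

*Case 2: $U'$ has no greatest element.* There are finitely many $G_C$-orbits in $U'$, so one of them, say $O$, is cofinal: every element of $U'$ lies below or is equivalent to an element of $O$. This orbit has no greatest element either. Its tiles consequently have a stamp outside $C$. Since they also contain $C$, we have $|C|<d$.

Let $i$ and $\lhd$ be given by Lemma 5, and let $I$ be the interval of $\mathbb Q\setminus C$ over which $u_i$ ranges for $u\in O$. For $v\in K$, define

$$L(v)=\{u_i\mid u\in O,\ v\prec u\}.$$

By Lemma 5, this is an initial segment of $I$ for $\lhd$. It is nonempty, by cofinality if $v\in U$ and by upward closure otherwise. It is also invariant under $G_{C\cup\mathrm{st}(v)}$. Thus either $L(v)=I$, or $L(v)$ has an endpoint $b(v)\in\mathrm{st}(v)\cap I$, which it may or may not contain. Put

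$$D^*=\{(v,b(v))\mid v\in K,\ L(v)\neq I\}.$$

This set is $C$-invariant and has three further properties.

- Every $v\in O$ occurs in $D^*$, since $L(v)$ contains no point after $v_i$.
- Every tile $v$ occurring in $D^*$ belongs to $U$, since $u\preceq v$ for some $u\in O$.
- If $(v,b)\in D^*$ and $v\preceq v'\in K$, then $L(v')\subseteq L(v)$. Hence $v'$ occurs in $D^*$, with $b(v')=b$ or $b(v')\lhd b$.

Perform the sweep for $\lhd$ on $Y=K$. Initially $D^*\subseteq D$. Suppose that this holds at the start of a round, and let $U_b=\{v\mid(v,b)\in D^*\}$ for $b\in I$.

The set $U_b\subseteq Z$ is $(C\cup\{b\})$-invariant, and its tiles contain all stamps of $C\cup\{b\}$. It is upward closed in $Y_b$, by the third property and the definition of $Y_b$. By induction, it is disjoint from $\mathrm{Keep}(C\cup\{b\},Y_b)$. No pair of $D^*$ is therefore deleted in this round.

It follows that $D^*$ survives every round, and the sweep removes $O$. ∎

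We can now prove the main result.

**Theorem 1.** Given a specification satisfying Assumption 1 and an error property as in Definition 3, one can decide in exponential time whether the trap test succeeds. If it succeeds, no finite network of the specification can reach an error. The running time is polynomial when the component types are fixed and the sizes of the rules and connectors are bounded.

*Proof.* Construct the tile system of Section 4.2, and let $X$ be the set of all its tiles. By Lemma 3, $\mathrm{Keep}(\emptyset,X)$ contains every useful tile. By Lemma 7, applied with $C=\emptyset$ and $U=Z$, it contains no other tile. Lemma 2 then decides the test. Safety follows because the trap invariant contains the reachable configurations.

For an input of size $n$, we have $m\le2^{n^{O(1)}}$ and $d=O(n^2)$, so the bound of Lemma 3 is $2^{n^{O(1)}}$. Under the stated restrictions, $d$ is constant and the tile system is constructed in polynomial time. ∎

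The answer is unchanged if only connected networks are considered. From a counterexample, keep the connected part containing a module with a run ending in $F'$, and restrict the ranking to it.

## 5 Lower Bounds

Exponential time is necessary already for the systems of [6]. Hence allowing arbitrary networks does not increase the complexity of the problem.

**Theorem 2.** Deciding whether the trap test succeeds is EXPTIME-complete. Hardness holds without links and with one fixed component type.

*Proof.* The upper bound is Theorem 1. For hardness, we reduce from acceptance by an alternating Turing machine with a binary tape of polynomial length $s$, which is EXPTIME-complete [9].

The component type has transitions $0\xrightarrow{up}1$ and $1\xrightarrow{read}1$, and starts in $0$. The start rule creates components $t,f$ and the interaction $up(t)$. For each machine state $q$ and head position $i$, there is a predicate $\mathit{Conf}_{q,i}$ with parameters $t,f$ and $x_j^a$, for $1\le j\le s$ and $a\in\{0,1\}$. The argument $x_j^a$ is $t$ if cell $j$ contains $a$, and $f$ otherwise. The start rule calls the predicate for the initial machine configuration.

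A rule for $\mathit{Conf}_{q,i}$ guesses the scanned symbol $a$. It creates a component $z$ and the interaction $read(x_i^a)\cdot up(z)$. It then calls the predicates for one successor if $q$ is existential, for all successors if $q$ is universal, and for none if $q$ is accepting. Rejecting states have no rules. In an error, each module has $f$ in state $0$ and all other components in state $1$.

If the machine accepts, some module has only correct guesses. All its read interactions use $t$, so it reaches an error and the test fails. Otherwise, every module contains a wrong guess, with an interaction $read(f)\cdot up(z)$. Then $\{(z,0),(f,1)\}$ is a marked trap that misses the error, and the test succeeds. ∎

Theorem 1 quantifies over all numbers of modules. This cannot be replaced by a prescribed number.

**Theorem 3.** It is undecidable whether the trap invariant excludes all errors in every network with exactly two modules.

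*Proof.* Take an instance $(u_i,v_i)_i$ of Post's correspondence problem, with nonempty words and with indices distinct from letters.

A module of the first sort chooses a nonempty sequence $i_1,\dots,i_r$ and builds two chains of cells. One spells $i_1\cdots i_r$, and the other spells $u_{i_1}\cdots u_{i_r}$. A symbol $a$ is represented by a link atom $\mathsf a(x,x')$ on consecutive cells. A module of the second sort does the same with the words $v_i$ and link symbols $\bar{\mathsf a}$. Recursive rules generate both sorts by extending the two chains with one pair at a time.

Cells have transitions $0\xrightarrow{up}1\xrightarrow{down}0$. The first cell of each chain starts in $1$, and the others start in $0$. For each symbol $a$, there is a connector

$$\langle down(x)\cdot up(x')\cdot down(y)\cdot up(y')\rangle\,(\mathsf a(x,x'),\bar{\mathsf a}(y,y')).$$

In an error, exactly the last cell of each chain is in state $1$.

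A network with two modules has one of each sort. Its connectors define symbol-preserving bijections between the two index chains and between the two word chains. There is a network in which both bijections preserve order exactly when the correspondence problem has a solution. Such a network reaches the error by moving the tokens together.

Suppose that one bijection does not preserve order. Write its chains as $x_0,\dots,x_s$ and $y_0,\dots,y_s$, with position $j$ between cells $j-1$ and $j$. Let $j$ be the greatest position not matched with itself, and put

$$\theta=\{(x_i,1),(y_i,1)\mid i<j\}.$$

A transition consuming from $\theta$ joins two positions that are at most $j$ and are not both equal to $j$. It therefore produces a place of $\theta$. Thus $\theta$ is a marked trap that misses the error.

The test on two-module networks consequently fails exactly when the correspondence problem has a solution. ∎

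## 6 Conclusions and Future Work

The trap test for inductively defined systems remains decidable, with the same EXPTIME-complete complexity, when arbitrarily many such systems are wired into a finite network. This covers families such as all cubic graphs, which lie outside the reach of tree encodings.

The test is still only a sufficient condition for safety, and the algorithm has not been implemented. It does not cover broadcast or the 1-invariants of [5]. The latter need a new argument, because taking a cover of a network multiplies its initial tokens. Whether the test with both traps and 1-invariants is decidable on arbitrary networks is left open.
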